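# Estimating a Log-Concave Density in the Presence of Measurement Error: Minimax Exponents for Laplace-Type Errors and the Exact Rate for Normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-concavity is an attractive assumption for contaminated data, because it requires no knowledge of the derivatives or the support of a density. We determine how much accuracy it provides. We study the $L_1$ risk over all log-concave densities on $\mathbb R^d$ that lie below a given exponential envelope, for any fixed $d$ and a known error distribution. For Laplace-type errors, which have smoothness of order $\alpha$ and satisfy a tail condition, the minimax risk is of exact order $n^{-2/(2\alpha+d+4)}$ when $\alpha<3/2$. When $\alpha\ge 3/2$ it is of order $n^{-2/(4\alpha+d+1)}$, up to a factor of at most $(\log n)^2$. Thus there is a transition at $\alpha=3/2$ in every dimension, beyond which log-concavity is worth less than two derivatives. For normal errors the minimax risk is of exact order $(\log n)^{-1/2}(\log\log n)^{-1}$, again in every dimension. In all these cases a constrained estimator has a smaller order of worst-case risk than any deconvolution kernel estimator with a nonrandom kernel and bandwidth. For Laplace-type errors the method also gives a confidence set and a test that are valid at every sample size.

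**KEYWORDS.** Analytic continuation; Deconvolution; Errors in variables; Log-concavity; Macbeath region; Minimax rate; Multiscale methods; Shape constraint.

## 1 Introduction

Many variables of scientific interest, such as long-term nutrient intakes, can be recorded only with error. We observe $W=X+U$ and wish to recover the density $f$ of $X$. The accuracy that is possible is usually described in terms of the number of derivatives of $f$, about which contaminated data say very little. It is often easier to defend a statement about shape. A common one is that $f$ is log-concave, which allows normal, exponential and uniform densities alike.

Carroll, Delaigle and Hall (2011) proposed imposing such constraints by tilting a deconvolution kernel estimator. In their simulations with Laplace errors, enforcing log-concavity reduced the estimation error. Their theory concerns smooth regression curves, and leaves open the question behind the density experiments: how accurately can a density be recovered from contaminated data when log-concavity takes the place of smoothness?

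There is a natural guess. Without measurement error, log-concave densities can be estimated in $L_1$ at essentially the rate for twice differentiable ones. One would therefore expect the rate $n^{-2/(2\alpha+d+4)}$ for errors of smoothness $\alpha$, and $1/\log n$ for normal errors.

We show that this guess fails for both Laplace and normal errors, and we find what replaces it. Throughout, the dimension is fixed, the error distribution is known, and $f$ lies below a known exponential envelope. For Laplace-type errors, defined at (3.1) and (3.2), the guessed exponent is correct if and only if $\alpha\le 3/2$. For example, with univariate Laplace errors the minimax rate is $n^{-1/5}$ up to a logarithm, rather than $n^{-2/9}$, while kernel estimators with nonrandom bandwidths cannot improve on $n^{-1/7}$. For normal errors the exact rate is $(\log n)^{-1/2}(\log\log n)^{-1}$. Both effects come from the places where a log-concave density falls steeply.

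In the error-free case, minimax theory for log-concave densities was developed by Kim and Samworth (2016) and by Kur, Dagan and Rakhlin (2019). The latter obtained the $L_1$ rate $n^{-2/(d+4)}$ up to logarithmic factors. Deconvolution under smoothness assumptions goes back to Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991). Work on shape with contaminated data includes Jongbloed and van der Meulen (2009) and Benjrada, Durot and Lando (2026) on concave distribution functions, and Meister (2009) and Schmidt-Hieber, Munk and Dümbgen (2013) on local features of a density.

Edges have been studied separately. Neumann (1997) estimated the location of a jump from contaminated data. Candès and Donoho (2002) and Goldenshluger and Zeevi (2006) treated curved edges in planar inverse problems, and Brunel, Klusowski and Yang (2021) estimated a convex support under normal errors. In our problem the edge need not be a jump, and its steepness and curvature may vary from point to point. We know of no earlier minimax rates for log-concave deconvolution, even when $d=1$.

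## 2 Methodology

### 2.1 Model and constrained estimators

We observe independent copies $W_1,\ldots,W_n$ of
$$W=X+U, \tag{2.1}$$
where $X$ and $U$ are independent random vectors in $\mathbb R^d$, and the distribution of $U$ is known. The density $f$ of $X$ belongs to
$$\mathcal F=\{\text{log-concave densities } g:\ g(x)\le Be^{-|x|/B}\text{ for all }x\}. \tag{2.2}$$
Here $B$ is fixed and exceeds a sufficiently large constant depending on $d$. Then $\mathcal F$ contains all log-concave densities with zero mean and identity covariance (Kim and Samworth, 2016). Every log-concave density lies in $\mathcal F$ for some $B$.

Write $\phi_g(t)=\int e^{\mathrm it\cdot x}g(x)\,dx$, and let $\phi_U$ be the characteristic function of $U$. Let $\mathbb B$ be the closed unit ball. Fix a symmetric probability density $K$ with finite fourth moment and with $\phi_K$ supported in $\mathbb B$. For a positive definite matrix $A$, put $K_A(x)=K(A^{-1}x)/\det A$. The deconvolution kernel estimator with bandwidth matrix $A$ is
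$$\widehat f_A(x)=\frac1n\sum_{k=1}^nL_A(x-W_k),\qquad L_A(x)=\frac1{(2\pi)^d}\int e^{-\mathrm it\cdot x}\frac{\phi_K(At)}{\phi_U(t)}\,dt. \tag{2.3}$$
Its mean is $f*K_A(x)$.

Suppose first that the error has smoothness of order $\alpha$, in the sense of (3.1) below. The standard deviation of $\widehat f_A(x)$ is then at most a constant multiple of
$$\sigma(A)=(1+\|A^{-1}\|)^\alpha(n\det A)^{-1/2}.$$
We look for a log-concave density that agrees with $\widehat f_A$, to about this accuracy, for bandwidths of all sizes, shapes and orientations. Put
$$p=2\alpha+d+4,\qquad q=4\alpha+d+1,\qquad h_n=n^{-1/p}.$$
For $m\ge1$, let $\mathcal A_m$ consist of the matrices $A=h_nQ$ with $\det A\ge 1/n$, where $Q$ is symmetric, has entries in $2^{-m}\mathbb Z$, and has eigenvalues in $[2^{-m},2^m]$. Let $\omega$ be the probability density proportional to $(1+|x|)^{-d-1}$, and define
$$Z_g(x)=\sup_{m\ge1}\max_{A\in\mathcal A_m}\frac{|\widehat f_A(x)-g*K_A(x)|}{m\,\sigma(A)},\qquad \Delta(g)=\sup_{k=1,2,\ldots}\frac1k\Big(\int Z_g^k\,\omega\Big)^{1/k}. \tag{2.4}$$
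Our estimator $\widehat f$ is a member of $\mathcal F$ with $\Delta(\widehat f)\le\inf_{\mathcal F}\Delta+1$.

When $U\sim N(0,\sigma_U^2I)$ a simpler criterion suffices. Let $\widehat\phi_W$ be the empirical characteristic function, and put
$$\Delta_N(g)=\int_{|t|\le2T}\Big|\frac{\widehat\phi_W(t)}{\phi_U(t)}-\phi_g(t)\Big|^2dt,\qquad T^2=\frac{\log n}{10\sigma_U^2+5d+10}. \tag{2.5}$$
We take $\widehat f_N\in\mathcal F$ with $\Delta_N(\widehat f_N)\le\inf_{\mathcal F}\Delta_N+1/n$.

**Remark 1.** Both criteria are continuous in $g$ for the $L_1$ norm. Measurable estimators are obtained by taking the first qualifying member of a fixed dense sequence in $\mathcal F$.

**Remark 2.** Combining a shape constraint with simultaneous bounds on local averages is an established idea; see Dümbgen (2003) and Schmidt-Hieber et al. (2013). Here the kernels are allowed to be very eccentric, so that they can lie along an edge of $f$.

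### 2.2 Hypothesis testing

We prove in Section A.2 that $E\Delta(f)\le B_0$ for all $f\in\mathcal F$, where $B_0$ depends only on $d$, $B$, $K$ and the constants in (3.1). For $0<\gamma<1$, put
$$\mathcal G_n=\{g\in\mathcal F:\Delta(g)\le B_0/\gamma\}.$$
By Markov's inequality, $\mathcal G_n$ covers any $f\in\mathcal F$ with probability at least $1-\gamma$, for every $n$. Rejecting $H_0:f\in\mathcal F$ when $\mathcal G_n$ is empty therefore gives a test of level at most $\gamma$.

## 3 Theoretical properties

### 3.1 Introduction

The minimax risk is
$$R_n=\inf_{\widetilde f}\sup_{f\in\mathcal F}E\|\widetilde f-f\|_1,$$
where the infimum is over all estimators. Theorem 1 treats errors of finite smoothness, Theorem 2 treats normal errors, and Theorem 3 gives the comparison with kernel estimators. The letters $c$ and $C$ denote positive constants that depend only on $d$, $B$, $K$ and the error distribution. Their values may change from line to line.

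### 3.2 Laplace-type errors

For the upper bound we need only that, for some $\alpha\ge0$,
$$|\phi_U(t)|\ge c\,(1+|t|)^{-\alpha}\quad\text{for all }t. \tag{3.1}$$
For the lower bound we assume that $U$ has a density $f_U$. We also assume that there is a finite set $V\subset\mathbb R^d$, containing $0$, such that $Ee^{a\cdot U}<\infty$ for $a\in V$ and, for all $u$ and $t$,
$$f_U(u)\ge c\min_{a\in V}e^{-2a\cdot u},\qquad \max_{a\in V}\big|Ee^{(\mathrm it+a)\cdot U}\big|\le C\prod_{l=1}^d(1+|t_l|)^{-\alpha/d}. \tag{3.2}$$
We call an error *Laplace-type* if it satisfies both conditions with the same $\alpha$.

One example is $\phi_U(t)=(1+|t|^2)^{-\alpha/2}$, for any $\alpha>0$. Its density is at least $ce^{-1.2|u|}$, and we may take $V$ to consist of $0$ and a fine net on the sphere of radius $3/4$. Another example is a vector of independent standard Laplace variables, for which $\alpha=2d$ and $V=\{0\}\cup\{\pm3/4\}^d$.

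Define
$$\rho_n=\begin{cases}n^{-2/(2\alpha+d+4)},&\alpha\le3/2,\\ n^{-2/(4\alpha+d+1)},&\alpha\ge3/2,\end{cases}\qquad \ell_n=\begin{cases}1,&\alpha<3/2,\\(\log n)^2,&\alpha=3/2,\\ \log n,&\alpha>3/2.\end{cases}$$

**Theorem 1.** *Assume the model (2.1)–(2.2), with $d\ge1$. For all sufficiently large $n$:*

*(i) if (3.1) holds, then $\sup_{f\in\mathcal F}E\|\widehat f-f\|_1\le C\ell_n\rho_n$;*

*(ii) if (3.2) holds, then $R_n\ge c\rho_n$.*

The two rates have different sources. In the interior of the support, log-concavity permits ripples of width $h$ and height $h^2$. These are undetectable when $nh^{2\alpha+d+4}\le1$. Along a curved edge of thickness $h$, it permits ripples of constant height, which extend a distance $h$ across the edge and $h^{1/2}$ along it. These are undetectable when $nh^{2\alpha+(d+1)/2}\le1$. The resulting $L_1$ errors are $h^2$ and $h$, respectively, and the dimension cancels when they are compared.

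**Remark 3.** Part (i) includes error-free data, for which $\alpha=0$. It then gives the rate $n^{-2/(d+4)}$ with no logarithmic factor.

**Remark 4.** Under (3.1), the set $\mathcal G_n$ has $L_1$ diameter at most $C\ell_n\rho_n/\gamma$. The test in Section 2.2 is consistent against every bounded density that is not almost everywhere equal to a member of $\mathcal F$. See Section A.5.

### 3.3 Normal errors

**Theorem 2.** *Assume the model (2.1)–(2.2), with $d\ge1$ and $U\sim N(0,\sigma_U^2I)$, where $\sigma_U>0$. For all sufficiently large $n$,*
$$\frac{c}{(\log n)^{1/2}\log\log n}\le R_n\le\sup_{f\in\mathcal F}E\|\widehat f_N-f\|_1\le\frac{C}{(\log n)^{1/2}\log\log n}.$$

The iterated logarithm arises as follows. The data determine $\phi_f$ very accurately up to frequency $T\asymp(\log n)^{1/2}$. Suppose that $\log f$ has slope $\mu$ at an edge. Smoothing at frequency $T$ then costs about $\mu/T^2$. However, a steep slope also forces $f$ to decay rapidly in a half-space. This allows $\phi_f$ to be continued analytically to frequency of order $\mu\log T$ in the direction normal to the edge. The hardest edges are those for which continuation just fails to help. They have $\mu\asymp T/\log T$, and the error is $1/(T\log T)$. Extrapolation of the characteristic function was used for compactly supported densities by Meister (2007). Here the required decay is a consequence of the shape constraint.

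**Remark 5.** The same estimators attain the rates for twice differentiable densities when there are no steep edges. Suppose that $f\in\mathcal F$ is positive and that $|\nabla\log f(x)|\le B(1+|x|)^B$ almost everywhere. Then, under (3.1) and under normal errors respectively,
$$E\|\widehat f-f\|_1\le Cn^{-2/(2\alpha+d+4)},\qquad E\|\widehat f_N-f\|_1\le C/\log n. \tag{3.3}$$
See Section A.5.

### 3.4 Comparison with unconstrained kernel estimators

**Theorem 3.** *Assume the model (2.1)–(2.2). Let $\widetilde f(x)=n^{-1}\sum_kL(x-W_k)$, where $L$ is any nonrandom, real, integrable function, possibly depending on $n$. For all sufficiently large $n$, the risk $\sup_{f\in\mathcal F}E\|\widetilde f-f\|_1$ is at least $cn^{-1/(2\alpha+d+2)}$ under (3.2), and at least $c(\log n)^{-1/2}$ under the normal errors of Theorem 2.*

For Laplace-type errors, the constrained estimator therefore improves on all these estimators by a power of $n$, for every $\alpha$ and $d$. For normal errors it improves on them by a factor of order at least $\log\log n$.

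## 4 Discussion

Our results give a precise form to the suggestion of Carroll et al. (2011) that a shape constraint should improve on kernel deconvolution. They also show the limits of that improvement. For Laplace-type errors with $\alpha>3/2$, and for normal errors, steep edges determine the worst-case risk.

Some questions remain. We have not removed the logarithmic gap in Theorem 1 when $\alpha\ge3/2$. Our estimators use the envelope constant $B$, and we do not give an efficient algorithm for computing them. We make no optimality claim for the test, and we do not know whether the tilted estimator or the maximum likelihood estimator attains the rates found here.

## A Appendix

### A.1 Two lemmas on log-concave functions

We write $|\cdot|$ also for volume. For a convex body $\mathcal C\subset\mathbb R^k$ and an interior point $x$, the centered *Macbeath region* is
$$M(x)=(\mathcal C-x)\cap(x-\mathcal C).$$
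We use the following classical bound, in which $C_k$ depends only on $k$:
$$\big|\{x\in\mathcal C:|M(x)|\le v\}\big|\le C_k|\mathcal C|^{(k-1)/(k+1)}v^{2/(k+1)}\qquad(v>0). \tag{A.1}$$
It is immediate for $k=1$. In general it follows from the comparison of Macbeath regions with minimal caps and the bound on the volume of the wet part of a convex body; see Bárány and Larman (1988) and the survey of Bárány (2008). The covering argument below adapts that of Ewald, Larman and Rogers (1970).

Fix $f\in\mathcal F$, which we may take to be upper semicontinuous. For $j\ge1$, define
$$G_j=\{Be^{-j}\le f<Be^{1-j}\},\qquad a_j=Be^{-j-1},\qquad \mathcal C_j=\{f\ge a_j\}.$$
The sets $G_j$ cover $\{f>0\}$ up to a null set. The set $\mathcal C_j$ is compact and convex, and lies in $B(j+1)\mathbb B$. At level $j$, Macbeath regions are taken in $\mathcal C_j$.

**Lemma 1.** *For each $j$ there is a countable family of ellipsoids $\mathcal E_i=x_i+S_i\mathbb B$, $i\in I_j$, with $x_i\in G_j$ and $S_i$ positive definite, that has the following properties. Write $w_{i1}\le\cdots\le w_{id}$ for the eigenvalues of $S_i$.*

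*(i) The cores $\mathcal E_i'=x_i+S_i\mathbb B/8$ cover $G_j$ up to a null set. No point lies in more than $C$ of the $\mathcal E_i$, and $\sum_{i\in I_j}|\mathcal E_i|\le Cj^d$.*

*(ii) We have $S_i\mathbb B\subset M(x_i)/4\subset d^{1/2}S_i\mathbb B$, and $a_j\le f\le e^4a_j$ on $\mathcal E_i$.*

*(iii) For $1\le k\le d$ and $r>0$,*
$$\sum_{i\in I_j:\ w_{i1}\cdots w_{ik}\le r^{(k+1)/2}}|\mathcal E_i|\le Cj^dr. \tag{A.2}$$

*Proof.* If $\mathcal C_j$ has no interior, take the empty family. Otherwise, convexity shows that $y-x\in sM(x)$ implies $(1-s)M(x)\subset M(y)$ for $0<s<1$. Applying this twice gives
$$y-x\in\tfrac14M(x)\quad\Longrightarrow\quad\tfrac34M(x)\subset M(y)\subset\tfrac32M(x). \tag{A.3}$$
Put $s=1/(96d^{1/2})$. Choose a maximal family of points $x_i\in G_j\cap\operatorname{int}\mathcal C_j$ for which the sets $x_i+sM(x_i)$ are disjoint. John's theorem supplies matrices $S_i$ satisfying the inclusions in (ii). For $y\in M(x_i)$ we have $f(x_i\pm y)\ge a_j$ and
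$$f(x_i+y)f(x_i-y)\le f(x_i)^2\le e^4a_j^2.$$
This proves (ii).

Let $x\in G_j\cap\operatorname{int}\mathcal C_j$. By maximality, $x+sM(x)$ meets some $x_i+sM(x_i)$. By (A.3), $M(x)\subset2M(x_i)$, and so $x-x_i\in3sM(x_i)\subset S_i\mathbb B/8$. Next, if $y\in\mathcal E_i$, then $x_i+sM(x_i)$ lies in $y+M(y)$ and has volume at least $c|M(y)|$. These sets are disjoint, so there are at most $C$ such indices $i$. Since $\mathcal E_i\subset\mathcal C_j$, this proves (i).

For (iii), let $i$ be an index in the sum and let $y\in\mathcal E_i$. Then $M(y)\subset6d^{1/2}S_i\mathbb B$. Let $P$ be the orthogonal projection onto the span of the first $k$ eigenvectors of $S_i$. By the Cauchy–Binet formula, the restriction of $P$ to some coordinate $k$-plane $\Pi$ has determinant at least $\binom dk^{-1/2}$ in absolute value. The $k$-dimensional volume of $M(y)\cap\Pi$ is therefore at most $Cr^{(k+1)/2}$.

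Now $M(y)\cap\Pi$ is the Macbeath region of $y$ in the section $\mathcal C_j\cap(y+\Pi)$. Apply (A.1) to each section, integrate over parallel sections, and sum over the coordinate planes. The union of the ellipsoids in (A.2) then has volume at most $Cj^dr$. The bounded overlap in (i) completes the proof. □

Let $g\in\mathcal F$ and $D=f-g$. Since $\int D=0$, Lemma 1 gives
$$\|D\|_1\le2\sum_j\sum_{i\in I_j}\int_{\mathcal E_i'}D_+,\qquad \int_{\mathcal E_i'}D_+\le Ce^{-j}|\mathcal E_i|. \tag{A.4}$$
The next lemma gives a second-order bias bound on each ellipsoid. It applies to $g$ although the ellipsoids were built from $f$ alone.

**Lemma 2.** *If $i\in I_j$ and $A$ is positive definite with $\|S_i^{-1}A\|\le\lambda$, then*
$$\int_{\mathcal E_i'}D_+\le Ce^{-j/2}\lambda^2|\mathcal E_i|+C\int_{\mathcal E_i}|D*K_A|. \tag{A.5}$$

*Proof.* Change coordinates so that $\mathcal E_i=\mathbb B$, without rescaling the values of $f$ and $g$. The kernel becomes a symmetric probability density $\kappa$ satisfying
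$$\int|y|^2\kappa(y)\,dy\le C\lambda^2,\qquad\int_{|y|>1/8}\kappa(y)\,dy\le C\lambda^4.$$
Put $a=a_j$ and $J=\int_{\mathbb B}|D*\kappa|$. We claim that
$$\int_{\mathbb B/8}D_+\le C(a\lambda^2+\lambda^4+J). \tag{A.6}$$

Suppose first that, on some open ball of radius $1/4$ inside $\mathbb B$, the function $D$ has constant sign and $|D|\ge a/2$. Since $|D|\le B$ everywhere, $|D*\kappa|\ge a/2-C\lambda^4$ on the concentric ball of radius $1/8$. Hence $a\le C(\lambda^4+J)$, and (A.6) follows because $D_+\le e^4a$ on $\mathbb B$.

Suppose now that there is no such ball. Then $g\ge a/2$ on $\mathbb B/2$. Indeed, if $g(x)<a/2$ with $|x|\le1/2$, then $g<a/2$ on an open half-space whose boundary contains $x$, and this half-space contains such a ball. Also $g\le2(e^4+1)^2a$ on $\mathbb B/2$. Indeed, if this failed at $x$, log-concavity would give $g\ge(e^4+1)a$ on $x/2+\mathbb B/4$.

The concave functions $\log f$ and $\log g$ thus have bounded oscillation on $\mathbb B/2$, and so are $C$-Lipschitz on $\mathbb B/4$. Along any line in $\mathbb B/4$ we have $|f'|\le Ca$ and, in the sense of distributions, $f''\le f\{(\log f)'\}^2\le Ca$. Hence $f'$ has total variation at most $Ca$ on the line. Integrating over lines parallel to $y$ gives
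$$\int_{\mathbb B/8}|f(x+y)+f(x-y)-2f(x)|\,dx\le Ca|y|^2\qquad(|y|\le1/8).$$
By symmetry of $\kappa$, it follows that $\int_{\mathbb B/8}|f-f*\kappa|\le C(a\lambda^2+\lambda^4)$. The same holds for $g$, which proves (A.6).

The left side of (A.6) is also at most $Ca$, and $\min(a,\lambda^4)\le a^{1/2}\lambda^2$. It is therefore at most $C(e^{-j/2}\lambda^2+J)$. Changing coordinates back gives (A.5). □

### A.2 Proof of Theorem 1

#### A.2.1 Upper bound

We first bound $E\Delta(f)$. By (3.1), Parseval's identity and the support of $\phi_K$, every $A\in\mathcal A_m$ satisfies
$$\|L_A\|_2^2\le Cn\sigma(A)^2,\qquad\|L_A\|_\infty\le Cn\sigma(A)(n\det A)^{-1/2}\le Cn\sigma(A).$$
The density of $W$ is at most $B$. Bernstein's inequality therefore gives, for all $x$ and all $z\ge1$,
$$P\{|\widehat f_A(x)-f*K_A(x)|>Cz\sigma(A)\}\le2e^{-z}.$$
The set $\mathcal A_m$ has at most $e^{Cm}$ members. A union bound yields $P\{Z_f(x)>Cz\}\le e^{-z}$, and hence $\sup_xEe^{cZ_f(x)}\le C$. Since $z^k\le k^ke^z$ for $z\ge0$, we have $\Delta(f)\le C\int e^{cZ_f}\omega$. Thus
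$$E\Delta(f)\le B_0. \tag{A.7}$$

It remains to prove that, for every sample and all $f,g\in\mathcal F$,
$$\|f-g\|_1\le C\ell_n\rho_n\{1+\Delta(f)+\Delta(g)\}. \tag{A.8}$$
Part (i) then follows on taking $g=\widehat f$.

Put $r_i=\min\{1,w_{i1},(\det S_i)^{2/(d+1)}\}$. For $k\ge1$, let $I_{jk}$ consist of the $i\in I_j$ with $2^{-k}<r_i\le2^{1-k}$. By Lemma 1,
$$\sum_{i\in I_{jk}}|\mathcal E_i|\le Cj^d2^{-k}. \tag{A.9}$$
Define
$$\lambda=\lambda_{jk}=(e^jk^42^{kq/2}/n)^{1/p}.$$
If $\lambda$ exceeds a small constant $c_0$, we use the second bound in (A.4).

Otherwise, let $i\in I_{jk}$. The eigenvalues of $\lambda S_i/h_n$ lie between $2^{-k}$ and $e^{C(j+k)}$. Round the entries of this matrix to multiples of $2^{-m}$, where $m$ is a sufficiently large constant multiple of $j+k$, and multiply by $h_n$. The resulting symmetric matrix $A_i$ satisfies $\|A_i-\lambda S_i\|\le\lambda w_{i1}/2$. Consequently $A_i\ge\lambda S_i/2$, $\|S_i^{-1}A_i\|\le2\lambda$, and
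$$\sigma(A_i)\le C(\lambda2^{-k})^{-\alpha}\big(n\lambda^d2^{-k(d+1)/2}\big)^{-1/2}=C\lambda^2e^{-j/2}k^{-2}.$$
If $c_0$ is small this is at most $1$. Then $n\det A_i\ge1$, and so $A_i\in\mathcal A_m$. By (2.4),
$$|D*K_{A_i}|\le Cj\,k^{-1}\lambda^2e^{-j/2}(Z_f+Z_g).$$

Let $\mathcal U$ be the union of the $\mathcal E_i$ with $i\in I_{jk}$. On $\mathcal U$ we have $\omega\ge cj^{-d-1}$. Hölder's inequality with exponent $k$, together with (A.9), gives
$$\int_{\mathcal U}Z_g\le Cj^{d+1}k\,\Delta(g)\,(Cj^d2^{-k})^{1-1/k}\le Cj^{2d+1}k2^{-k}\Delta(g),$$
and similarly for $f$. Combining these bounds with Lemma 2 and bounded overlap, we obtain
$$\|D\|_1\le C\{1+\Delta(f)+\Delta(g)\}\sum_{j,k}j^{2d+2}e^{-j/2}2^{-k}\min(1,\lambda_{jk}^2).$$
Since $2/p\le2/5<1/2$, the double sum is at most a constant multiple of
$$\sum_{k\ge1}2^{-k}\min\big\{1,(k^42^{kq/2}/n)^{2/p}\big\}. \tag{A.10}$$

If $\alpha<3/2$, then $q<p$ and (A.10) is $O(n^{-2/p})$. If $\alpha>3/2$, the terms increase geometrically until $k^42^{kq/2}$ reaches $n$, and then decrease geometrically. The sum is $O\{n^{-2/q}(\log n)^{8/q}\}$, and $q>8$. If $\alpha=3/2$, the sum is $O\{n^{-2/p}(\log n)^{1+8/p}\}$, and $p\ge8$. This proves (A.8).

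#### A.2.2 Lower bound

For small $h>0$, let $f_0$ be the density proportional to $e^{-\varphi}$, where
$$\varphi(x)=|x|^2+h^{-2}(|x|^2-1)_+^2.$$
The normalizing constant is bounded above and below uniformly in $h$. We use two families of disjoint ellipsoids $x_i+A_i\mathbb B$, $1\le i\le N$, each with an amplitude $\varepsilon$. Let $c_1$ be a small constant.

(a) *Interior.* Take $A_i=hI$, with $N\asymp h^{-d}$ balls inside $\mathbb B/2$, and put $\varepsilon=c_1h^2$.

(b) *Edge.* Take $N\asymp h^{-(d-1)/2}$ points, at least $h^{1/2}$ apart, on the sphere $|x|^2=1+2h$. Choose them so that every coordinate of $\nu_i=x_i/|x_i|$ is at least $1/(2d^{1/2})$. Put $\varepsilon=c_1$ and
$$A_i=\tfrac15\{h\nu_i\nu_i^\top+h^{1/2}(I-\nu_i\nu_i^\top)\}.$$

In both cases, the function $v\mapsto\varphi(x_i+A_iv)$ has bounded $C^2$ norm on $\mathbb B$, and its Hessian is at least $c(\varepsilon/c_1)I$. This is immediate in (a). In (b), we have $h\le|x|^2-1\le3h$ at $x=x_i+A_iv$. Put $\beta=2+4h^{-2}(|x|^2-1)$, so that $\beta\asymp h^{-1}$. The gradient and Hessian in $v$ are
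$$\beta A_ix\qquad\text{and}\qquad8h^{-2}(A_ix)(A_ix)^\top+\beta A_i^2.$$
The vector $A_ix/h$ is bounded, and its component along $\nu_i$ is at least $c$. Also $c(I-\nu_i\nu_i^\top)\le\beta A_i^2\le CI$. These facts give the assertion.

Let $\psi\ne0$ be smooth, radial and supported in the interior of $\mathbb B$. Fix an integer $m\ge\max(1,\alpha)$, and put
$$D_i(x)=\varepsilon h^{md}\,\partial_1^m\cdots\partial_d^m\big[\psi\{A_i^{-1}(x-x_i)\}\big].$$
Then $\int D_i=0$. Since $hA_i^{-1}$ is bounded, $D_i$ has $C^2$ norm at most $C\varepsilon$ as a function of $v$.

Moreover $\|D_i\|_1\ge c\varepsilon\det A_i$. In (a), $D_i/\varepsilon$ is a fixed nonzero function of $v$. In (b), it equals $\prod_l(5\nu_{il})^m\,\partial_{\nu_i}^{md}\psi(v)+O(h^{1/2})$.

For $\theta\in\{0,1\}^N$, let $f_\theta=f_0+\sum_i\theta_iD_i$. If $c_1$ is small, then $f_0/2\le f_\theta\le2f_0$, and the Hessian in $v$ of $\log(1+D_i/f_0)$ is dominated by that of $\varphi$. Hence $f_\theta\in\mathcal F$.

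By (3.2), $f_\theta*f_U(w)\ge c\min_{a\in V}e^{-2a\cdot w}$. If $\theta$ and $\theta'$ differ only in coordinate $i$, the chi-squared divergence between the corresponding laws of $W$ is therefore at most
$$C\sum_{a\in V}\int e^{2a\cdot w}(D_i*f_U)(w)^2\,dw. \tag{A.11}$$
Fix $a\in V$ and put $\Psi(x)=e^{a\cdot x}\psi\{A_i^{-1}(x-x_i)\}$. By (3.2), the Fourier transform of $e^{a\cdot w}(D_i*f_U)(w)$ has modulus at most
$$C\varepsilon h^{md}\prod_l(1+|t_l|)^{m-\alpha/d}\,|\phi_\Psi(t)|\le C\varepsilon h^\alpha(1+h|t|)^{md}|\phi_\Psi(t)|.$$
Each derivative of $\Psi$ of order $r\le md$ has squared $L_2$ norm at most $Ch^{-2r}\det A_i$. By Parseval's identity, (A.11) is at most $C\varepsilon^2h^{2\alpha}\det A_i$. This is $O(h^p)$ in (a) and $O(h^{q/2})$ in (b).

Take $h=n^{-1/p}$ in (a) and $h=n^{-2/q}$ in (b). Neighboring laws of the full sample then have bounded chi-squared divergence. Since the $D_i$ have disjoint supports, Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $R_n\ge c\sum_i\|D_i\|_1$. This is at least $cn^{-2/p}$ in (a) and $cn^{-2/q}$ in (b). □

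### A.3 Proof of Theorem 2

#### A.3.1 Upper bound

**Lemma 3.** *Let $T$ be sufficiently large. If $f,g\in\mathcal F$ and $|\phi_f(t)-\phi_g(t)|\le e^{-T^2}$ for $|t|\le T$, then $\|f-g\|_1\le C/(T\log T)$.*

We first show that the lemma implies the upper bound. With $T$ as in (2.5), and for large $n$,
$$E\Delta_N(f)\le CT^de^{4\sigma_U^2T^2}/n\le n^{-1/2}.$$
So with probability at least $1-n^{-1/4}$ we have $\int_{|t|\le2T}|\phi_f-\phi_{\widehat f_N}|^2\le Cn^{-1/4}$. Characteristic functions of members of $\mathcal F$ are $C$-Lipschitz. On the same event, therefore,
$$\sup_{|t|\le T}|\phi_f(t)-\phi_{\widehat f_N}(t)|\le Cn^{-1/(4d+8)}\le e^{-T^2}.$$
Lemma 3 applies on this event, and the complement contributes at most $2n^{-1/4}$ to the risk.

*Proof of Lemma 3.* Put $\ell=\log T$ and $D=f-g$. Define the nonincreasing function
$$\Lambda(w)=\begin{cases}\min\{1,(T\ell w)^{-1}\},&w\le1/T,\\1/\ell,&1/T\le w\le\ell/T,\\(Tw)^{-1},&w\ge\ell/T.\end{cases}$$
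Then $\int_0^\infty\Lambda^2\le4/(T\ell)$. By (A.2) with $k=1$,
$$\sum_je^{-j/2}\sum_{i\in I_j}\Lambda(w_{i1})^2|\mathcal E_i|\le C/(T\ell). \tag{A.12}$$

*Step 1: reduction to thin ellipsoids.* Four groups of terms in (A.4) can be handled directly.

- The levels $j>3\ell$ contribute $O(\ell^dT^{-3})$.
- Ellipsoids with $w_{i1}\le1/(T\ell)$ contribute $O\{1/(T\ell)\}$, by (A.2).
- If $d\ge2$, ellipsoids with $w_{i2}\le T^{-0.9}$ contribute $O(T^{-1.2})$, by (A.2) with $k=2$.
- If $j\le3\ell$ and $w_{i1}\ge\ell/T$, use Lemma 2 with $A=I/T$. Here $\|S_i^{-1}A\|=\Lambda(w_{i1})$ and $|D*K_A|\le CT^de^{-T^2}$, so (A.12) applies.

The remaining ellipsoids satisfy
$$j\le3\ell,\qquad(T\ell)^{-1}<w_{i1}<\ell/T,\qquad w_{i2}>T^{-0.9}\ \text{ if }d\ge2.$$
Their total volume is at most $C\ell^{d+2}/T$. By Lemma 2 and (A.12), it suffices to find, for each of them, a matrix $A$ such that
$$\|S_i^{-1}A\|\le C\Lambda(w_{i1}),\qquad\|D*K_A\|_\infty\le C\ell T^{-1/4}. \tag{A.13}$$
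We fix one such ellipsoid.

*Step 2: $f$ decays in a half-space.* Let $x_i+\delta u$, with $|u|=1$, be a point of $\partial\mathcal C_j$ nearest to $x_i$. Then
$$\delta\mathbb B\subset M(x_i)\subset\{y:|u\cdot y|\le\delta\}.$$
By Lemma 1(ii), $\delta\asymp w_{i1}$ and $|S_iu|\le\delta$. Put $b=u\cdot x_i$ and $\mu=\min(T,1/\delta)$, so that $|b|\le C\ell$ and $cT/\ell\le\mu\le T$.

If $u\cdot y>b+\delta$, then $y\notin\mathcal C_j$, and so $f(y)\le f(x_i)/e$. Log-concavity along rays from $x_i$ gives
$$f(y)\le eB\exp\{-\mu(u\cdot y-b)_+\}\quad\text{for all }y.$$
Let $\bar F$ and $\bar G$ be the survival functions of $u\cdot X$ under $f$ and $g$. Taking the geometric mean of the last bound and the envelope in (2.2), we get $\bar F(b+r)\le Ce^{-\mu r/2}$ for $r\ge0$. Half of $\mathcal E_i$ lies in $\{u\cdot y>b\}$. Hence $\bar F(b)\ge a_j|\mathcal E_i|/2\ge T^{-N}$, where $N=2d+5$.

*Step 3: $g$ inherits this decay.* Put $C_1=2N+6$, and let $\xi$ be an independent $N(0,C_1\ell/T^2)$ variable. For $|s|\le T$ we have $|\phi_D(su)|\le\min(C|s|,e^{-T^2})$. By Fourier inversion, the distribution functions of $u\cdot X+\xi$ under $f$ and $g$ differ by at most
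$$\int|s|^{-1}|\phi_D(su)|\,e^{-C_1\ell s^2/(2T^2)}\,ds\le T^{-N-2}.$$
Also $P(|\xi|>r_0)\le T^{-N-2}$, where $r_0=C_1\ell/T$. Thus, for all $s$,
$$\bar F(s+2r_0)-3T^{-N-2}\le\bar G(s)\le\bar F(s-2r_0)+3T^{-N-2}.$$

Put $b'=b+2r_0+C_2\ell/\mu$, with $C_2$ large. Both survival functions are at least $T^{-N}/2$ at $b-2r_0$, and at most $4T^{-N-2}$ at $b'$. These two points are at most $C_3\ell/\mu$ apart, for some $C_3\ge1$. Both functions are log-concave, by Prékopa's theorem. It follows that
$$\max\{\bar F(b'+r),\bar G(b'+r)\}\le e^{-2Hr}\quad(r\ge0),\qquad H=\mu/(2C_3). \tag{A.14}$$

*Step 4: analytic continuation.* For $t\perp u$ with $|t|\le T/2$, define
$$\Phi(z)=\int D(y)\exp\{\mathrm it\cdot y-\mathrm iz(u\cdot y-b')\}\,dy.$$
By (A.14), $\Phi$ is continuous and bounded by $4$ on the strip $0\le\operatorname{Im}z\le H$, and analytic in its interior. On the real interval $[-H,H]$ we have $|\Phi|\le e^{-T^2}$.

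Put $\eta=T^{-1/4}$ and $\Omega=H\ell/(4\pi)$. For $|s|\le\Omega$, the harmonic measure of $[-H,H]$ at $s+\mathrm i\eta$ is
$$\int_{-H}^H\frac{\sin(\pi\eta/H)\,dx}{2H[\cosh\{\pi(s-x)/H\}-\cos(\pi\eta/H)]}\ge c\,\frac\eta H\,e^{-\pi|s|/H}\ge cT^{-3/2}.$$
Since $\log|\Phi|$ is subharmonic and bounded above,
$$|\Phi(s+\mathrm i\eta)|\le4\exp(-cT^{1/2})\qquad(|s|\le\Omega). \tag{A.15}$$

Now $\Phi(s+\mathrm i\eta)$ is the Fourier transform, at $t-su$, of $D_\eta(y)=D(y)e^{\eta(u\cdot y-b')}$. Take
$$A=2T^{-1}(I-uu^\top)+\Omega^{-1}uu^\top.$$
The transform of $K_A$ vanishes outside the frequencies covered by (A.15). Hence $\|D_\eta*K_A\|_\infty\le1/T$. The envelope in (2.2) and the bound $|b'|\le C\ell$ give $\|D-D_\eta\|_\infty\le C\ell\eta$. This proves the second inequality in (A.13).

*Step 5: the kernel fits the ellipsoid.* Suppose that $d\ge2$, and let $v$ be the unit eigenvector of $S_i$ belonging to $w_{i1}$. Since $|S_iu|\le\delta$, the sine of the angle between $u$ and $v$ is at most $\delta/w_{i2}$. Every unit vector $y\perp u$ therefore satisfies
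$$|S_i^{-1}y|\le\frac{\delta}{w_{i1}w_{i2}}+\frac1{w_{i2}}\le CT^{0.9}.$$
For every $d\ge1$ it follows that
$$\|S_i^{-1}A\|\le CT^{-0.1}+\frac1{\Omega w_{i1}}\le C\max\Big(\frac1\ell,\frac1{T\ell w_{i1}}\Big)=C\Lambda(w_{i1}).$$
This proves (A.13), and the lemma. □

#### A.3.2 Lower bound

It suffices to treat $d=1$. For larger $d$ we multiply both densities below by a standard normal density in the remaining coordinates.

Here let $T^2=C_4\log n$, with $C_4$ large, and put $\mu=T/(4\log T)$. Let $f_0$ be the density proportional to $e^x/(1+e^{\mu x})$. For large $n$ its normalizing constant lies in $[1/2,2]$, and
$$f_0(x)\le2e^{-|x|},\qquad-(\log f_0)''(x)\ge\tfrac14\mu^2e^{-\mu|x|}.$$
Define the real, even function
$$\chi(v)=\int e^{\mathrm ivs}\exp\{-\cosh(s/2)\}\,ds.$$
Since $\cos(3/2)>0$, we may move the contour to $\operatorname{Im}s=\pm3$. This shows that $|\chi^{(r)}(v)|\le Ce^{-3|v|}$ for $r=0,1,2$. Put
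$$D(x)=\varepsilon\sin(2Tx)\,\chi(\mu x),\qquad\varepsilon=c_1\mu^2/T^2.$$
The function $D$ is odd, and so has integral zero. Since $1/f_0$ is proportional to $e^{-x}+e^{(\mu-1)x}$,
$$|(D/f_0)^{(r)}(x)|\le C\varepsilon T^re^{-2\mu|x|}\qquad(r=0,1,2).$$
For small $c_1$ we therefore have $|D|\le f_0/2$ and $\{\log(1+D/f_0)\}''\le\mu^2e^{-\mu|x|}/4$. Thus $f_0$ and $f_0+D$ both belong to $\mathcal F$. As $T/\mu\to\infty$,
$$\|D\|_1\ge c\varepsilon/\mu\ge c/(T\log T).$$

The transform of $\chi(\mu x)$ is $(2\pi/\mu)\exp[-\cosh\{t/(2\mu)\}]$, and $\cosh\{T/(2\mu)\}\ge T^2/2$. Hence $|\phi_D(t)|\le Ce^{-T^2/2}$ for $|t|\le T$. Using the decay of $\phi_U$ for $|t|>T$, we get $\|D*f_U\|_\infty\le Ce^{-cT^2}$. The integral of $|D|*f_U$ outside $[-T^2,T^2]$ is also at most $Ce^{-cT^2}$. For large $C_4$, therefore,
$$\|D*f_U\|_1\le CT^2e^{-cT^2}\le1/n.$$
The two laws of the sample are within $1/2$ in total variation. Le Cam's two-point bound gives $R_n\ge c\|D\|_1$, as required. □

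### A.4 Proof of Theorem 3

Let $\delta$ be the larger of $n^{-1/2}$ and the worst-case risk of $\widetilde f$. We may assume that $\delta$ is smaller than any given constant.

For each $t$, some $f\in\mathcal F$ has $|\phi_f(t)|\ge c/(1+|t|)$. To see this, take the uniform density on a centered cube with one axis parallel to $t$, and choose its side length suitably in $[2,4]$. Since
$$|\phi_L\phi_U-1|\,|\phi_f|\le\|E\widetilde f-f\|_1\le\delta,$$
we have $|\phi_L(t)\phi_U(t)|\ge1/2$ for $|t|\le c/\delta$. The band-limited function $L'=L*K_{\delta I}$ consequently satisfies
$$\|L'\|_2^2\ge c\int_{|t|\le c/\delta}|\phi_U|^{-2},\qquad\|L'\|_\infty^2\le C\delta^{-d}\|L'\|_2^2. \tag{A.16}$$

Fix $f\in\mathcal F$ and put $Y(x)=\sum_kL'(x-W_k)^2$. The estimator $\widetilde f*K_{\delta I}$ has expected $L_1$ distance at most $2\delta$ from its mean, and that mean has $L_1$ norm at most $2$. Symmetrization and Khintchine's inequality give
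$$n^{-1}\int EY^{1/2}\le C(\delta+n^{-1/2})\le C\delta.$$
On the other hand, $EY\le nB\|L'\|_2^2$ and $EY^2\le(EY)^2+\|L'\|_\infty^2EY$. By Hölder's inequality,
$$EY^{1/2}\ge\frac{(EY)^{3/2}}{(EY^2)^{1/2}}\ge\frac{c\,EY}{(n+\delta^{-d})^{1/2}\|L'\|_2}.$$
Since $\int EY=n\|L'\|_2^2$, these bounds and (A.16) yield
$$\int_{|t|\le c/\delta}|\phi_U|^{-2}\le C\delta^2(n+\delta^{-d}).$$
The left side is at least $c\delta^{-d}$, so the second term on the right can be absorbed into it.

Under (3.2) the left side is at least $c\delta^{-2\alpha-d}$, and so $\delta\ge cn^{-1/(2\alpha+d+2)}$. Under normal errors it is at least $c\exp(c\delta^{-2})$, and so $\delta\ge c(\log n)^{-1/2}$. Both bounds exceed $n^{-1/2}$ for large $n$, so they apply to the risk itself. □

### A.5 Arguments leading to Remarks 4 and 5

The bound on the diameter of $\mathcal G_n$ follows from (A.8).

For consistency, let $f$ be a bounded density outside $\mathcal F$. The proof of (A.7) still gives $\Delta(f)=O_p(1)$. The matrix $A=h_nI$ lies in $\mathcal A_1$ and has $\sigma(A)\le Ch_n^2$. Every $g\in\mathcal G_n$ therefore satisfies
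$$\int|(f-g)*K_A|\,\omega\le Ch_n^2\{\Delta(f)+B_0/\gamma\}=o_p(1).$$
The class $\mathcal F$ is compact in $L_1$. Indeed, it is tight, and a weak limit with a density is log-concave and is also an $L_1$ limit (Cule and Samworth, 2010). Hence $(f-g)*K_A\to f-g$ in $L_1$, uniformly in $g\in\mathcal F$, and $\inf_{g\in\mathcal F}\int|f-g|\,\omega>0$. It follows that $\mathcal G_n$ is empty with probability tending to one.

Under the conditions of Remark 5, every point of $G_j$ is at distance at least $cj^{-B}$ from $\partial\mathcal C_j$. Thus $w_{i1}\ge cj^{-B}$ for $i\in I_j$. In Section A.2.1, only indices with $2^k\le Cj^{2B}$ then occur, and the double sum is $O(n^{-2/p})$. In Step 1 of Lemma 3, all ellipsoids with $j\le3\ell$ belong to the fourth group and have $\Lambda(w_{i1})\le Cj^B/T$. The bound in that lemma becomes $C/T^2$. This proves (3.3).
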